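# On Estimating Causal Contributions beyond Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley value measures how much each cause contributes to an effect. Its debiased estimators combine black-box nuisance estimates, and their bias is a product of *two* nuisance errors. Such a product is known to be optimal when the covariates are treated as one unstructured block. We show that the causal graph allows more. We construct an estimator whose bias is at most a constant times the largest product of nuisance errors *along an entire confounding path*. It uses no smoothness and does not need to know the errors. We also prove a matching minimax lower bound for each individual contribution, under a no-bottleneck condition on the graph. If the shortest confounding path involves $\ell$ nuisances, root-$N$ estimation is possible exactly when their common rate is $N^{-1/(2\ell)}$ or faster. Double robustness and the $N^{-1/4}$ rule are the case $\ell=2$, and every $\ell\ge2$ occurs.

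## 1. Introduction

Jung et al. (2022) proposed the do-Shapley value for attributing an effect to its causes when the outcome is generated by nature. Their analyst has a causal graph, observational data, and machine-learned estimates of unknown mechanisms, called *nuisances*. Their most robust estimator uses double/debiased machine learning (DML), and its bias is a sum of products of two nuisance errors. We ask how accurately such an analyst can learn the contributions by *any* method.

Existing lower bounds suggest that DML is the answer. For treatment effects, the product of two errors cannot be improved using black-box guarantees alone (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Those bounds, however, do not give the analyst a graph on the covariates.

**Example 1.** A discount $X$ is assigned on the basis of a sales conversation $W_1$. The conversation influences a usage log $W_2$, and retention $Y$ depends on the discount and the log:
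$$X\leftarrow W_1\to W_2\to Y,\qquad X\to Y .$$
Let $\hat\pi,\hat f,\hat g$ estimate $P(x\mid w_1)$, $\mathsf E[Y\mid x,w_2]$ and $p(w_2\mid w_1)/p(w_2)$, and let $U=\mathbb 1\{X=x\}/\hat\pi(W_1)$. Consider
$$\mathsf E[\hat f(W_2)]+\mathsf E\big[U\lambda(W_2)\{Y-\hat f(W_2)\}\big],\qquad \lambda(w_2):=\frac{\mathsf E[\hat g(W_1,w_2)]}{\mathsf E[U\hat g(W_1,w_2)]}.$$
This equals $\mathsf E[Y\mid do(x)]$ if *any one of the three* estimates is correct. If $\hat f$ is correct, the second term vanishes. If $\hat\pi$ is correct, then $\lambda=1$ and we have the usual doubly robust formula. If $\hat g$ is correct, then $\mathsf E[U\lambda(W_2)\mid W_2]=1$, which suffices even when the propensity score and the outcome regression are both wrong.

We determine the general law behind this example. Our contributions are the following.

1. [Sec. 3] We express the minimax error of each do-Shapley value as $N^{-1/2}$ plus the weight of the heaviest confounding path.
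2. [Sec. 4] We give one identification formula that is exact whenever each confounding path contains a correct nuisance, without knowing which nuisances are correct.
3. [Sec. 5] We turn the formula into an estimator with running time linear in $N$, and obtain confidence intervals. Hidden confounders are allowed.
4. [Sec. 6] We prove the lower bound. It holds already for binary causes and discrete covariates.

All proofs are in the appendix.

## 2. Preliminaries

**Notation.** Let $G$ be an acyclic directed mixed graph on $\mathbf V=\mathbf X\cup\mathbf W\cup\{Y\}$, and let $m=|\mathbf V|$. The *players* $\mathbf X$, indexed by $[n]$, receive contributions and take between $2$ and $d$ values. The *covariates* $\mathbf W$ take values in arbitrary standard Borel spaces. This is the subset attribution setting of Jung et al. (2022, Remark 3).

Every vertex is an ancestor of $Y$. We take $Y\in\{0,1\}$, since a bounded outcome can be replaced by a coin whose mean is an affine function of it. We write $\mathrm{ch}(j)$ for the children of $j$, and $\mathrm{fa}(B)$ for $B$ together with its parents.

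Fix a product probability measure $\mu=\bigotimes_v\mu_v$ that is uniform on the players and on $Y$, and from which the analyst can sample. For a covariate, $\mu_w$ may be a known measure or the marginal law of $w$. In the second case, a draw from $\mu$ is made by taking each covariate from a different record.

**Structural Causal Models.** We use semi-Markovian structural causal models (SCMs) whose diagram is $G$ or a subgraph of $G$ (Pearl, 2000). The observational law is $P$. A *block* is a nonempty vertex set connected by its own bidirected edges. Let $\mathcal C(T)$ be the set of maximal blocks inside $T$. The members of $\mathcal C(\mathbf V)$ are the C-components, or simply *components*.

**Causal Effect Identification.** Let $Q[T]$ be the $\mu$-density of the variables in $T$ under intervention on all the others, with $Q[\emptyset]=1$. It is a function of the variables in $\mathrm{fa}(T)$, and $Q[\mathbf V]$ is the density of $P$. We use two identities of Tian & Pearl (2002; 2003):
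$$Q[T]=\prod_{B\in\mathcal C(T)}Q[B],\qquad \int Q[T\cup j]\,d\mu_j=Q[T]\quad\text{if } j\notin T\text{ has no child in }T. \tag{1}$$

**do-Shapley Value.** Fix a value $\mathbf x$ of the players. Let
$$\nu(S):=\mathsf E[Y\mid do(\mathbf x_S)]=\int y\,Q[\mathbf V\setminus S](\mathbf x_S,\cdot)\,d\mu_{\mathbf V\setminus S}.$$
The do-Shapley value (Heskes et al., 2020; Jung et al., 2022) is
$$\phi_i:=\sum_{S\subseteq[n]\setminus i}\omega(S)\{\nu(S\cup i)-\nu(S)\},\qquad \omega(S):=\frac1n\binom{n-1}{|S|}^{-1}.$$

### 2.1. Problem Definition

The following assumption is in force throughout.

**Assumption 1 (Graph).**

(a) No directed edge joins two vertices of the same component.

(b) If $j$ is a player, $w$ is a covariate and $j\to w\to v$, then $j\to v$ is an edge.

Part (a) is the identifiability criterion of Jung et al. (2022, Thm. 2), and it holds in every DAG. Part (b) holds if no covariate descends from a player. It also holds if each variable is allowed to depend on all earlier players, as is usual in longitudinal studies. Any DAG can be made to satisfy (b) by adding edges out of players. This only enlarges the model, so our upper bound applies to every DAG after this step.

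The nuisances are the functions $Q[B]$ for blocks $B$. By (a) and (1), each is a marginal of the factor $Q[D]$ of a component, and is therefore identified from $P$. In a DAG they are the conditional densities of the vertices given their parents: the propensity scores, the outcome regression, and the covariate density ratios.

We follow the structure-agnostic formulation of Balakrishnan et al. (2023). Fix $\kappa\in(0,1)$. A *pilot* $q=(q_B)$ gives, for each block $B$, a function of the variables in $\mathrm{fa}(B)$ with values in $[\kappa,1/\kappa]$. It need not be normalized. It is trained on separate data and treated as fixed.

Given an error level $\varepsilon_D$ for each component $D$, let $\mathcal M(q,\varepsilon)$ be the set of SCMs such that
$$\kappa\le Q[B]\le1/\kappa,\qquad \|Q[B]-q_B\|_{L_2(\mu)}\le\varepsilon_D\qquad\text{for every block }B\subseteq D .$$
Write $\varepsilon_v$ for the level of the component containing $v$. From $N$ independent records, the minimax error is
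$$\mathfrak R_i(N,\varepsilon):=\sup_{\text{spaces},\,\mu,\,q}\ \inf_{\hat\phi}\ \sup_{\mathcal M(q,\varepsilon)}\mathsf E|\hat\phi-\phi_i| ,$$
where $\hat\phi$ may use $\mu$, $q$ and $\varepsilon$. Constants $c,C>0$ depend only on $(G,d,\kappa)$. In particular, they do not depend on the covariate spaces.

## 3. Confounding Paths and the Optimal Error

Call a vertex of a path *marked* if some edge of the path has an arrowhead at it. The only unmarked interior vertices are forks $\leftarrow w\rightarrow$.

**Definition 1 (Confounding path).** A path $\pi$ from a player $j$ to a child $k$ of $j$ is *confounding* if:

1. both $j$ and $k$ are marked;
2. every interior non-collider is a covariate;
3. the marked vertices in any one component form a bidirected subpath.

Its *order* is the number of components that contain a marked vertex. Its *weight* $\varepsilon(\pi)$ is the product of $\varepsilon_D$ over these components. Set
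$$\rho(\varepsilon):=\max_\pi\varepsilon(\pi),\qquad \ell(G):=\min_\pi\operatorname{order}(\pi),$$
with $\rho=0$ and $\ell=\infty$ if there is no confounding path.

In a DAG, condition 3 is vacuous. A confounding path is then a back-door path, and its weight multiplies the errors at all its vertices except the forks.

**Assumption 2 (No bottleneck).** For each player $j$, every other player, and every other vertex with at least two arrowheads in $G$, has a directed path to $Y$ that avoids $j$.

This assumption is needed only for the lower bound.

**Theorem 1 (Optimal error).** *Under Assumptions 1 and 2, let all $\varepsilon_D\in[0,1]$ and $\varepsilon_Y\ge N^{-1/2}$. Then for every player $i$,*
$$c\,\{N^{-1/2}+\rho(\varepsilon)\}\ \le\ \mathfrak R_i(N,\varepsilon)\ \le\ C\,\{N^{-1/2}+\rho(\varepsilon)\}.$$
*One estimator, which does not use $\varepsilon$, attains the upper bound for all $\varepsilon$.*

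**Corollary 1 (Order of robustness).** *Under Assumptions 1 and 2, let all $\varepsilon_D=N^{-\alpha}$ with $0<\alpha\le1/2$. Then*
$$\mathfrak R_i\asymp N^{-1/2}+N^{-\alpha\ell(G)}.$$
*Root-$N$ estimation is therefore possible if and only if $\alpha\ge1/(2\ell(G))$.*

By Assumption 1(a), $\ell(G)\ge2$. In a DAG, equality holds exactly when some player and one of its children have a common covariate parent. In every other DAG satisfying Assumption 1, the $N^{-1/4}$ requirement can be weakened.

For instance, extend Example 1 to $X\leftarrow W_1\to\cdots\to W_L\to Y$, with $X\to Y$. The optimal error is of order
$$N^{-1/2}+\varepsilon_X\,\varepsilon_{W_2}\cdots\varepsilon_{W_L}\,\varepsilon_Y .$$
One consistent nuisance out of these $L+1$ gives a consistent estimator.

The proofs use a second description of these paths. Call distinct components $D,D'$ *adjacent* if $\mathrm{fa}(D)\cap\mathrm{fa}(D')$ contains a covariate. A *chain* is a sequence of distinct, consecutively adjacent components $D_0,\dots,D_h$ such that $D_0$ contains a player and $D_h$ contains a child of that player. A chain is *minimal* if no proper subset of its members can be arranged into a chain.

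**Lemma 1 (Paths and chains).** *The marked components of a confounding path form a chain. Every minimal chain is the set of marked components of a confounding path. In a minimal chain, each covariate belongs to at most two of the sets $\mathrm{fa}(D_t)$.*

Thus, for $\varepsilon\le1$, the value $\rho(\varepsilon)$ is found by shortest-path computations with vertex lengths $\log(1/\varepsilon_D)$.

### 3.1. Relation with Other Work

**Estimation of the do-Shapley.** Jung et al. (2022, Thm. 3) prove second-order bias bounds for Markovian and direct-cause graphs, and give no lower bound. Parafita et al. (2025) and Witter et al. (2026) advance computation and identification, but do not characterize the statistical error.

**Structure-agnostic limits.** Balakrishnan et al. (2023) introduced this minimax framework. Jin & Syrgkanis (2025) proved that first-order debiasing is optimal for the average treatment effect and many other linear functionals. Their treatment effect model is the graph $X\leftarrow W\to Y$, $X\to Y$, where Theorem 1 gives their rate. Gu et al. (2026) and Hu & Simchi-Levi (2026) study a different refinement, which separates a learner's approximation error from its stochastic error.

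**Graph-based estimation.** Rotnitzky & Smucler (2020), Jung et al. (2021), Bhattacharya et al. (2022) and Guo & Nabi (2024) use the graph to derive influence functions or reduce variance. The remainders of influence-function estimators are of second order. We use the graph to raise that order.

**Higher-order and multiple robustness.** Higher-order influence functions (Robins et al., 2008) also use several records at once, and gain by approximating the nuisances in a chosen basis. Mackey et al. (2018) obtain higher-order orthogonality from non-Gaussian treatment noise in a partially linear model. Han & Wang (2013) allow several candidate models for the same two nuisances, one of which must be correct. Our gain comes from conditional independences and a pilot for the covariate mechanisms.

## 4. Robust Identification of the do-Shapley

Identification formulas multiply and divide densities pointwise. Without smoothness, such products cannot in general be estimated from data. Products of densities on *disjoint* sets of covariates can be integrated against known functions, by using independent records. We therefore use a multiplication built only from such products.

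For $K\subseteq\mathbf W$, let $A_Kf$ be the $\mu$-average of $f$ over the covariates outside $K$, and let $\bar f:=A_\emptyset f$. The players and $Y$ are held fixed in these operations.

**Definition 2 (Disjoint product).** For bounded functions $f,g$, let
$$f\star g:=\sum_{K,L\subseteq\mathbf W,\ K\cap L=\emptyset}(-1)^{|\mathbf W\setminus(K\cup L)|}(A_Kf)(A_Lg).$$
Fix a smooth function $\tau:\mathbb R\to\mathbb R$ equal to $1/z$ on $[\kappa^{2m},\kappa^{-2m}]$, and let
$$f^\dagger:=\sum_{t=0}^{|\mathbf W|}\tau(\bar f)^{t+1}(\bar f-f)^{\star t}.$$

The product $\star$ is subset convolution (see Björklund et al., 2007) applied to the Hoeffding (1948) decomposition.

**Lemma 2 (Algebra).** *The product $\star$ is bilinear, commutative and associative, with unit $1$. If $f$ and $g$ depend on disjoint sets of covariates, then $f\star g=fg$. If $\bar f\in[\kappa^{2m},\kappa^{-2m}]$, then $f\star f^\dagger=1$.*

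We apply this algebra to the ratios of the truth to the pilot:
$$q[T]:=\prod_{B\in\mathcal C(T)}q_B,\qquad r_T:=Q[T]/q[T].$$
Call $T$ *admissible* if it contains every covariate parent of its members. Each set $\mathbf V\setminus S$ with $S\subseteq[n]$ is admissible. Fix a topological order.

**Definition 3 (Robust formula).** Let $R_{\mathbf V}:=r_{\mathbf V}$. For admissible $T\ne\mathbf V$, let $j$ be the first vertex outside $T$, let $T':=T\setminus\mathrm{ch}(j)$, and set
$$R_T:=\begin{cases}\displaystyle\int R_{T\cup j}\,\frac{q[T\cup j]}{q[T]}\,d\mu_j&\text{if }T'=T,\\[2mm] R_{T\cup j}\star R_{T'}\star(R_{T'\cup j})^\dagger&\text{otherwise.}\end{cases}\tag{2}$$
Finally, let
$$\Psi_S(P,q):=\int y\,\big(q[\mathbf V\setminus S]\,R_{\mathbf V\setminus S}\big)(\mathbf x_S,\cdot)\,d\mu_{\mathbf V\setminus S}.$$

The second line of (2) is modeled on the formula of Tian & Pearl (2002) for intervening on a variable that is not confounded with its children.

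Call a component $D$ *wrong* if $q_B\ne Q[B]$ for some block $B\subseteq D$.

**Theorem 2 (Exact multiple robustness).** *The recursion (2) is well defined. If no chain consists entirely of wrong components, then $R_T=r_T$ for all admissible $T$. Hence $\Psi_S(P,q)=\nu(S)$ for all $S$.*

By Lemma 1, the condition says that every confounding path has a marked component whose pilot is correct. The other errors need not be small.

## 5. Estimation of the do-Shapley

The functional $\Psi_S$ depends on $P$ through only finitely many expectations. To describe them, take finitely many independent draws from $P$ and from $\mu$.

A *splice* $\xi$ is a covariate vector in which each coordinate $w$ is copied from coordinate $w$ of a prescribed draw. Let $z$ range over the finite set $\mathcal Z$ of values of $(\mathbf X,Y)$. A *kernel* is a finite product of constants, indicators that a prescribed draw has $(\mathbf X,Y)=z$, and factors $q_B(z,\xi)^{\pm1}$. Different factors may use different $z$ and $\xi$.

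**Lemma 3 (Representation by moments).** *There are a finite vector of kernels $\Omega$ and smooth functions $\Phi_S$ such that, for all $P$ and $q$ as above,*
$$\Psi_S(P,q)=\Phi_S(\mathsf E\,\Omega).$$
*The form of $\Omega$ and the functions $\Phi_S$ depend only on $G,\mathcal Z,\mathbf x$ and $\kappa$.*

The proof constructs both from (2).

**Definition 4 (Path-robust estimator).**

1. Split the records into $N'\asymp N$ groups of a fixed size, each large enough to evaluate $\Omega$ once.
2. Let $\hat M$ be the average of the $N'$ independent evaluations.
3. Return $\hat\phi_i:=\Phi^{(i)}(\hat M)$, where $\Phi^{(i)}:=\sum_{S\subseteq[n]\setminus i}\omega(S)(\Phi_{S\cup i}-\Phi_S)$.

If there are too few records for one group, return $0$.

For a fixed graph, this takes $O(N)$ evaluations of the pilot and no numerical integration.

**Theorem 3 (Error analysis).** *Under Assumption 1, for all $\varepsilon\ge0$ and all SCMs in $\mathcal M(q,\varepsilon)$,*
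$$|\Psi_S(P,q)-\nu(S)|\le C\rho(\varepsilon),\qquad \mathsf E\max_i|\hat\phi_i-\phi_i|\le C\{N^{-1/2}+\rho(\varepsilon)\}.$$
*Let $\sigma_i^2:=\operatorname{Var}(\nabla\Phi^{(i)}(\mathsf E\Omega)\cdot\Omega)$, and let $\hat\sigma_i^2$ be its plug-in estimate. Along any sequence with $\sqrt N\rho(\varepsilon)\to0$ and $\sigma_i$ bounded away from zero,*
$$\sqrt{N'}\,(\hat\phi_i-\phi_i)/\hat\sigma_i\ \Rightarrow\ \mathcal N(0,1).$$

The first bound concerns each causal effect $\nu(S)$, so it also applies when no attribution is intended.

## 6. Lower Bounds for the do-Shapley

A contribution is a signed sum of causal effects. A lower bound must therefore show that the uncertainty in these effects does not cancel.

Call a confounding path from $j$ *exposed for $i$* if each of its colliders, and also $i$ when $i\ne j$, has a directed path to $Y$ that avoids $j$.

**Theorem 4 (Each exposed path is an obstruction).** *Let all $\varepsilon_D\in[0,1]$. For every player $i$ and every confounding path $\pi$ exposed for $i$,*
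$$\mathfrak R_i(N,\varepsilon)\ge c\,\varepsilon(\pi).$$
*Moreover, $\mathfrak R_i(N,\varepsilon)\ge c\min\{\varepsilon_Y,N^{-1/2}\}$ for every player $i$. Both bounds hold with binary players, finite covariate spaces and known uniform $\mu$.*

The proof combines parity constructions, as used for non-identifiability by Shpitser & Pearl (2006), with the randomly labeled cells of Robins & Ritov (1997). Each nuisance on the path passes on a signal that the sample cannot decode, and attenuates it by its own error level.

Under Assumption 2, every confounding path is exposed for every player. Theorem 1 thus follows from Theorems 3 and 4, and Corollary 1 follows by substitution.

## 7. Conclusion

Under Assumptions 1 and 2, the best attainable robustness of a causal contribution can be read from the graph. Nuisance errors multiply along confounding paths, and the heaviest path determines the minimax error.

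The result concerns a fixed graph and densities bounded above and below. Our constants grow rapidly with the graph, and we do not claim semiparametric efficiency. For graphs with bottlenecks, and for DAGs that must be enlarged to satisfy Assumption 1(b), the upper bound remains valid but is not proved sharp in general.

# Appendix

## A. Proofs

### A.1. Proofs from Section 3

**Proof of Lemma 1.** Take two consecutive marked vertices of a confounding path that lie in different components. They are joined by a directed edge or by a fork. Its tail is a covariate in both of their families, so the two components are adjacent. By condition 3, no component is revisited. The marked components therefore form a chain.

Now let $D_0,\dots,D_h$ be a minimal chain, with player $j\in D_0$ and child $k\in D_h$. Assumption 1(a) gives $h\ge1$. By minimality, nonconsecutive members are not adjacent, and only $D_h$ contains a child of $j$. In particular, no covariate lies in three of the sets $\mathrm{fa}(D_t)$.

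For $1\le t\le h$, choose a covariate $w_t\in\mathrm{fa}(D_{t-1})\cap\mathrm{fa}(D_t)$. These covariates are distinct. Each $w_t$ lies in $D_{t-1}$, in $D_t$, or outside all members of the chain. Accordingly, there are $v_{t-1}\in D_{t-1}$ and $u_t\in D_t$ joined by
$$v_{t-1}=w_t\to u_t,\qquad v_{t-1}\leftarrow w_t=u_t,\qquad\text{or}\qquad v_{t-1}\leftarrow w_t\to u_t .$$
Put $u_0=j$ and $v_h=k$. Join $u_t$ to $v_t$ by a bidirected path in $D_t$, possibly a single vertex. Concatenation gives a path whose tails all lie at the covariates $w_t$.

It remains to check that every vertex of each bidirected piece is marked. This can fail only if the piece is a single vertex. For $0<t<h$, failure would require $w_t=w_{t+1}$. For $t=0$, it would require the player $j$ to equal $w_1$. For $t=h$, it would require $k=w_h$. In that case $j\to k\to v_{h-1}$, and Assumption 1(b) puts a child of $j$ in $D_{h-1}$. All three are impossible. ∎

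### A.2. Proofs from Section 4

**Proof of Lemma 2.** Write the Hoeffding decomposition as $f=\sum_Kf^K$. Here $f^K$ depends only on the covariates in $K$ and has mean zero in each of them. Then $A_Kf=\sum_{K'\subseteq K}f^{K'}$.

Substitute this into Definition 2. The coefficient of $f^{K'}g^{L'}$ factors over the covariates. A covariate in both sets contributes $0$, one in exactly one set contributes $1$, and one in neither contributes $1+1-1=1$. Hence
$$f\star g=\sum_{K\cap L=\emptyset}f^Kg^L .$$
For disjoint $K$ and $L$, the product $f^Kg^L$ is a pure Hoeffding term on $K\cup L$. This gives associativity, and the other assertions about $\star$ follow directly.

The function $\bar f-f$ has no term on $\emptyset$, so its $\star$-power of order $|\mathbf W|+1$ vanishes. When $\tau(\bar f)=1/\bar f$, the finite geometric series $f^\dagger$ is therefore the inverse of $f$. ∎

**Proof of Theorem 2.** We first check the recursion. Both $T$ and $T'$ contain every predecessor of $j$. In particular, $T\cup j$ is admissible.

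Suppose $T'\ne T$. Then $j$ has a child in $T$, so admissibility forces $j$ to be a player. If $w$ is a covariate parent of $v\in T'$, then $w\in T$. Also $w\notin\mathrm{ch}(j)$, since otherwise Assumption 1(b) would give $v\in\mathrm{ch}(j)$. Thus $T'$ and $T'\cup j$ are admissible.

The first missing vertex of $T\cup j$, or of $T'\cup j$, comes after $j$ if it exists. The set $T'$ falls under the first line of (2). So the recursion terminates.

We prove $R_T=r_T$ by induction along the recursion. If $T'=T$, then $q[T]$ does not depend on the value of $j$. By (1),
$$R_T=q[T]^{-1}\int Q[T\cup j]\,d\mu_j=r_T .$$

Otherwise, let $D$ be the component of $j$. If $D$ is wrong, let $U$ be the union of the components reachable from $D$ through adjacent wrong components. If $D$ is not wrong, let $U=D$. In both cases $j\in U$, and $U$ contains no child of $j$, by the hypothesis and Assumption 1(a).

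For every $Z\subseteq\mathbf V$, we have $r_Z=r_{Z\cap U}\,r_{Z\setminus U}$. Components that are not wrong contribute the factor $1$. A wrong component inside $U$ is not adjacent to a wrong component outside $U$. The two factors therefore depend on disjoint sets of covariates, and Lemma 2 gives
$$r_Z=r_{Z\cap U}\star r_{Z\setminus U}.$$

Since $T\cap U=T'\cap U$, we may set $f=r_{(T\cap U)\cup j}$, $f_0=r_{T\cap U}$, $g=r_{T\setminus U}$ and $g_0=r_{T'\setminus U}$ to obtain
$$r_{T\cup j}=f\star g,\qquad r_{T'}=f_0\star g_0,\qquad r_{T'\cup j}=f\star g_0,\qquad r_T=f_0\star g .$$
Hence $r_{T\cup j}\star r_{T'}=r_T\star r_{T'\cup j}$. The function $r_{T'\cup j}$ takes values in $[\kappa^{2m},\kappa^{-2m}]$, so $\dagger$ inverts it. The induction hypothesis and (2) now give $R_T=r_T$. ∎

### A.3. Proofs from Section 5

**Proof of Lemma 3.** Call a bounded function $f$ of the covariates *elementary* if there are a kernel $\Omega_f$ and a splice $\xi_f$ such that
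$$\int f\psi\,d\mu_{\mathbf W}=\mathsf E[\Omega_f\,\psi(\xi_f)]\qquad\text{for all bounded }\psi .$$
Its mean is $\mathsf E\,\Omega_f$. Call a function *regular* if it is a finite linear combination of elementary functions whose coefficients are smooth functions of finitely many kernel expectations.

The following functions are elementary.

1. The constant $1$. Use the kernel $1$ and a draw from $\mu$.
2. The function $r_{\mathbf V}(z,\cdot)$. Take a draw $(Z,\xi)$ from $P$ and the kernel $|\mathcal Z|\,\mathbb 1\{Z=z\}/q[\mathbf V](z,\xi)$.
3. The product $f\,q_B(z,\cdot)^{\pm1}$, for elementary $f$. Multiply $\Omega_f$ by $q_B(z,\xi_f)^{\pm1}$.
4. The product $(A_Kf)(A_Lg)$, for elementary $f,g$ and disjoint $K,L$. Represent $f$ and $g$ on disjoint sets of draws, and use the kernel $\Omega_f\Omega_g$. The splice takes $K$ from $\xi_f$, takes $L$ from $\xi_g$, and takes the remaining coordinates from a fresh draw from $\mu$.

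Regular functions are consequently closed under sums, multiplication by $q_B(z,\cdot)^{\pm1}$, averaging over a covariate, and $\star$. Their means are smooth functions of kernel expectations, so they are also closed under $\dagger$. Integration over a player or over $Y$ is a finite sum.

By (2), every $R_T(z,\cdot)$ is regular. Finally, $\Psi_S$ is a finite linear combination of means of regular functions. The form of each step is independent of $P$, $q$ and the covariate spaces. ∎

We use the following case of Finner's (1992) inequality. *If functions $f_1,\dots,f_t$ depend on subsets of a family of independent random variables, and each variable belongs to at most two of the subsets, then*
$$\mathsf E\prod_{a=1}^t|f_a|\le\prod_{a=1}^t\|f_a\|_2. \tag{3}$$

**Proof of Theorem 3.** Fix the SCM. For $s=(s_D)\in[0,1]^{\mathcal C(\mathbf V)}$, interpolate between the truth and the pilot:
$$q^s_B:=Q[B]+s_D(q_B-Q[B]),\qquad B\subseteq D .$$
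Each $q^s$ is a pilot. Let $M(s)$ be the corresponding vector of kernel expectations, and put
$$e(s):=\Psi_S(P,q^s)-\nu(S)=\Phi_S(M(s))-\nu(S).$$
All kernel values lie in a fixed compact box, on which each derivative of $\Phi_S$ is bounded. For a set $\mathcal A$ of components, let $\partial_{\mathcal A}$ differentiate once in each $s_D$ with $D\in\mathcal A$.

*Step 1: derivatives along a minimal chain.* Let $\mathcal K$ be a minimal chain, and let $\emptyset\ne\mathcal A\subseteq\mathcal K$. Each factor of a kernel involves at most one $s_D$. By the product rule, each coordinate of $\partial_{\mathcal A}M(s)$ is bounded in absolute value by a finite sum of terms
$$C\,\mathsf E\prod_{D\in\mathcal A}\big|(q_{B_D}-Q[B_D])(z_D,\xi_D)\big|,$$
where $B_D\subseteq D$ is a block, $z_D\in\mathcal Z$, and $\xi_D$ is a splice.

Since $dP/d\mu\le\kappa^{-m}$, we may replace all draws from $P$ by draws from $\mu$ at the cost of a constant. All coordinates of all draws are then independent. Coordinate $w$ of a draw can enter the factor for $D$ only if $w\in\mathrm{fa}(D)$. By Lemma 1, it enters at most two factors.

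Each splice now has law $\mu_{\mathbf W}$, so the factor for $D$ has $L_2$ norm at most $|\mathcal Z|^{1/2}\varepsilon_D$. Inequality (3) gives
$$\|\partial_{\mathcal A}M(s)\|\le C\prod_{D\in\mathcal A}\varepsilon_D .$$

By the chain rule, $\partial_{\mathcal K}e$ is a sum over partitions of $\mathcal K$. Each term applies a bounded derivative of $\Phi_S$ to the vectors $\partial_{\mathcal A}M$, one for each part $\mathcal A$. Using Lemma 1 again,
$$|\partial_{\mathcal K}e(s)|\le C\prod_{D\in\mathcal K}\varepsilon_D\le C\rho(\varepsilon). \tag{4}$$

*Step 2: bias.* Möbius inversion over sets $\mathcal B$ of components gives
$$e(\mathbf 1)=\sum_{\mathcal B}\tilde e(\mathcal B),\qquad \tilde e(\mathcal B):=\sum_{\mathcal A\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal A|}e(\mathbf 1_{\mathcal A}).$$
If $\mathcal B$ contains no chain, Theorem 2 makes every term of $\tilde e(\mathcal B)$ zero. Otherwise $\mathcal B$ contains a minimal chain $\mathcal K$. Taking the differences in the coordinates of $\mathcal K$ first, we see that $\tilde e(\mathcal B)$ is a signed sum of $2^{|\mathcal B\setminus\mathcal K|}$ integrals of $\partial_{\mathcal K}e$ over unit cubes. Thus (4) gives $|e(\mathbf 1)|\le C\rho(\varepsilon)$, which is the first claim.

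*Step 3: sampling error.* The vector $\hat M$ averages $N'$ bounded independent copies of $\Omega$. Hence $\mathsf E\|\hat M-\mathsf E\Omega\|^2\le C/N$. Each $\Phi^{(i)}$ is Lipschitz on the box, and Step 2 then gives the second claim. Sample sizes too small for one group are absorbed in $C$, since $|\phi_i|\le1$.

Taylor's theorem also gives
$$\hat\phi_i-\phi_i=\nabla\Phi^{(i)}(\mathsf E\Omega)\cdot(\hat M-\mathsf E\Omega)+O_P(N^{-1})+O(\rho(\varepsilon)).$$
The summands of the linear term are uniformly bounded, so Lindeberg's theorem applies. Boundedness and smoothness give $\hat\sigma_i^2-\sigma_i^2\to0$ in probability. Slutsky's lemma completes the proof. ∎

### A.4. Proofs from Section 6

**Proof of Theorem 4.** Let $\pi$ run from $j$ to $k$, and set $\theta:=(1-\kappa)/(4m)$. We construct two SCMs that share a pilot and have different values of $\phi_i$. We then make them statistically indistinguishable.

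*Step 1: the graph.* Let $F$ be the set of marked vertices of $\pi$. Let $k_0$ be the first collider after $j$, or $k$ if there is no collider. Let $F'$ consist of the marked vertices from $k_0$ to $k$.

The set $F\setminus F'$ consists of $j$ and some covariates. Each of its members has a child in $F$: the player $j$ has $k$, and every other member has an outgoing edge on $\pi$. Call this child its *successor*.

Let $J$ be the set of vertices with a directed path to $Y$ that avoids $j$. It contains $Y$ and not $j$. It contains $k$ by acyclicity, and it contains the colliders of $\pi$ by exposure. Any other vertex of $F'$ has a directed path along $\pi$ to a collider or to $k$. Thus $F'\subseteq J$. Exposure also gives $i\in J\cup\{j\}$.

For each vertex of $J\setminus Y$, choose one child in $J$. This defines a tree directed toward $Y$. For a coalition $S$, let $J_S$ be the set of vertices whose tree path to $Y$, including its starting point, avoids $S$.

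*Step 2: the variables.* A sign is a variable in $\{\pm1\}$. Each player is a sign $c_v$, with $\mathbf x$ the all-ones vector, and $Y=(1+c_Y)/2$. Each covariate is a triple of signs $(c_w,b_w,\eta_w)$. Put $b_j:=c_j$, and define
$$\gamma_v:=c_v\prod_{u\to v\text{ in the tree}}c_u\quad(v\in J),\qquad \beta_v:=\prod_{u\text{ with successor }v}b_u\quad(v\in F).$$

Give each pair of consecutive marked vertices a *link sign*. For a bidirected edge, this is an independent uniform hidden sign shared by its endpoints. For a directed edge or a fork, it is $\eta_w$, where $w$ is the tail. Different pairs have different link signs.

All densities below are relative to uniform measures. Define the baseline mechanisms and the pilot by
$$p^0_v:=\begin{cases}1+\theta\gamma_v&v\in J\setminus F',\\1&\text{otherwise,}\end{cases}\qquad q_B:=\prod_{v\in B}p_v^0 .$$

*Step 3: the two models.* For $v\in F$, let $a_v:=\theta\varepsilon_v$ if $v$ is the last marked vertex of its component along $\pi$, and let $a_v:=\theta$ otherwise. Then
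$$a:=\prod_{v\in F}a_v=\theta^{|F|}\varepsilon(\pi).$$
For $v\in F'$, let $a'_v:=a_v$, except that $a'_k:=a_k\prod_{u\in F\setminus F'}a_u$. The product of the $a'_v$ is also $a$.

Let $\zeta_v$ be the product of the link signs at $v$. Let $\zeta'_v$ be the product of those that join $v$ to another vertex of $F'$. The first model has mechanisms
$$p_v:=\begin{cases}1+a_v\gamma_v\beta_v\zeta_v&v\in F',\\ p_v^0\,(1+a_vb_v\beta_v\zeta_v)&v\in F\setminus F',\\ p^0_v&v\notin F.\end{cases}$$
The second has $p'_v:=1+a'_v\gamma_v\zeta'_v$ for $v\in F'$, and $p'_v:=p_v^0$ elsewhere.

These are conditional densities, because each perturbation is odd in $c_v$ or $b_v$, and $p^0_v$ does not involve that sign. Each depends only on $v$, its parents, and hidden signs on bidirected edges at $v$. Both families therefore define SCMs compatible with $G$.

To compute $Q[B]$ for a block $B\subseteq D$, multiply its mechanisms and average over the hidden signs. In either model, the perturbed vertices of $D$, if any, form a bidirected path that ends at the last marked vertex of $D$. A product over a nonempty proper subset of this path contains an unmatched hidden sign and averages to zero. Hence
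$$|Q[B]/q_B-1|\le\theta\varepsilon_D .$$
Our choice of $\theta$ gives $(1-\theta)^{m+1}\ge\kappa$, $(1+\theta)^{m+1}\le1/\kappa$ and $\theta(1+\theta)^m\le1$. So $q$ is a pilot, and both models belong to $\mathcal M(q,\varepsilon)$.

*Step 4: separation.* Let $\chi:=\prod_{v\in F'}\gamma_v$. Under $do(\mathbf x_S)$, expand the joint density and average over all hidden signs and all $\eta_w$. The only possible surviving products of perturbations are the empty product and the product over all of $F$, or over all of $F'$ in the second model. In the product over $F$, each $b_u$ occurs twice. The densities of the $b$ and $c$ signs in the two models are therefore
$$\Big(\prod_{v\notin S}p_v^0\Big)\big(1+a\chi\,\mathbb 1\{S\cap F=\emptyset\}\big),\qquad \Big(\prod_{v\notin S}p_v^0\Big)\big(1+a\chi\,\mathbb 1\{S\cap F'=\emptyset\}\big). \tag{5}$$
They agree for $S=\emptyset$. They can differ only if $j\in S$ and $S\cap F'=\emptyset$.

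Under the intervened baseline, the signs $\gamma_v$ with $v\in J\setminus S$ are independent. Their means are $0$ on $F'$ and $\theta$ elsewhere. Telescoping along the tree gives $c_Y=\prod_{v\in J_S}\gamma_v$. Consequently, the coalition values of the two models satisfy
$$\Delta(S):=\nu'(S)-\nu(S)=\frac a2\,\mathbb 1\{j\in S\}\,\mathbb 1\{F'\subseteq J_S\}\,\theta^{|J_S\setminus F'|}. \tag{6}$$

All increments $\Delta(S\cup i)-\Delta(S)$ have the same sign, as the following three cases show.

- If $i=j$, adding $i$ does not change $J_S$. The increments are nonnegative, and the one at $S=\emptyset$ is at least $a\theta^m/2$.
- If $i$ lies on the tree path from some vertex of $F'$ to $Y$, then $\Delta(S\cup i)=0$. The increments are nonpositive, and the one at $S=\{j\}$ is at most $-a\theta^m/2$.
- For any other $i\in J$, adding $i$ preserves both indicators in (6) and can only shrink $J_S$. The increments are nonnegative, and the one at $S=\{j\}$ is at least $(\theta^{-1}-1)a\theta^m/2\ge a\theta^m/2$.

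Coalitions of size at most one have Shapley weight at least $n^{-2}$. Therefore
$$|\phi'_i-\phi_i|\ge\frac{\theta^{2m}}{2n^2}\,\varepsilon(\pi). \tag{7}$$

*Step 5: concealing the link signs.* Let $H:=2mN^2$. For each covariate $w$, draw an additional independent uniform $t_w\in[H]$. Replace its coordinate $\eta_w$ by the label $\Lambda_w(\eta_w,t_w)$, where $\Lambda_w:\{\pm1\}\times[H]\to[2H]$ is a bijection. The mechanisms recover $\eta_w$ through $\Lambda_w^{-1}$.

For every choice of bijections, the density bounds, nuisance errors and contributions are unchanged. The pilot does not involve any $\eta_w$, so it is the same for all choices.

Now choose the bijections independently and uniformly, once for the whole sample. With probability at least $1-mN^2/H=1/2$, the $N$ values of $t_w$ are distinct for every $w$. This event is independent of all signs. On it, each covariate's labels form a uniform tuple of distinct elements, independently across covariates and independently of all signs.

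The observed $b$ and $c$ signs have the same law in both models, by (5). The two mixtures of sample laws are thus within total variation distance $1/2$. Le Cam's two-point argument shows that every estimator has worst-case expected error at least $|\phi_i'-\phi_i|/4$. Together with (7), this proves the first claim.

*Step 6: the sampling term.* Use a tree on all of $\mathbf V$ directed toward $Y$, and define $\gamma_v$ and $J_S$ from it. Let $p_v=1+\theta\gamma_v$ for $v\ne Y$. Compare $p_Y=1$ with $p'_Y=1+a\gamma_Y$, where now
$$a:=\theta\min\{\varepsilon_Y,N^{-1/2}\}.$$
Take the first model as the pilot. The inequalities for $\theta$ in Step 3 show that both models lie in $\mathcal M(q,\varepsilon)$.

As in Step 4, $\nu'(S)-\nu(S)=(a/2)\theta^{|J_S|-1}$. All increments are nonnegative, and the one at $S=\emptyset$ gives $\phi_i'-\phi_i\ge a\theta^m/(2n)$.

The $\chi^2$ divergence for one record is $a^2$, so the Kullback–Leibler divergence for the sample is at most $Na^2\le\theta^2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's argument gives the second claim. ∎
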